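# The Price of Confidence on All Instances under a Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence score may be required not to overestimate at each fixed test point, or not to overestimate at any point of the domain. We determine the cost of the second requirement when the labelling rule is Lipschitz on a separable metric space $X$ and scores are compared distribution by distribution. Call one minus the expected confidence the *doubt* of a score. Up to an additive error that can be made arbitrarily small along with the pointwise failure probability, the optimal factor by which the doubt grows is a number $\kappa(X)\in[1,3]$, defined by how balls shatter sets with a margin. It equals 1 for Euclidean and $L_p$ spaces ($1\le p<\infty$), equals 3 for $c_0$, and takes every value in between. On $[0,1]^d$ with the sup norm, for fixed small error parameters and a fixed large enough pointwise sample size, factor 3 needs $O(1)$ labelled examples and every smaller factor needs $\Theta(d)$.

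## 1 Introduction

A user who chooses which prediction to act on after looking at the confidence scores needs those scores to be correct everywhere at once. A guarantee for each fixed test point does not protect such a user.

Ananthakrishnan, Ben-David and Lechner [1] formulate both guarantees. They state their result for Lipschitz labelling rules at a fixed point. For deterministic, adversarially robust labelling rules, they upgrade a pointwise score by evaluating it at sample points and passing the values on to nearby points.

How much confidence must such an upgrade give up?

We answer this under the Lipschitz assumption. Our results are the following.

**Every pointwise score can be upgraded.** In Section 4 we give a black-box conversion. In every separable metric space it at most triples the doubt, up to a small additive error. For fixed error parameters it multiplies the number of labels by a polylogarithmic factor. It also uses unlabelled data, possibly a superpolynomial amount.

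**Some loss is unavoidable.** In Section 5 we prove a lower bound that holds even when the marginal distribution is known. On $[0,1]^d$ with the sup norm, for large $d$, it gives distributions on which most points have true confidence $2/3$. A pointwise score nearly attains this value from a constant number of examples. Any score that is valid on all instances and uses fewer than $d$ random labelled examples must, for one of these distributions, give the Bayes label confidence *zero* on most points.

**The bounds match in every separable metric space.** In Section 6 we identify the optimal factor. In Euclidean space it is 1, with sample sizes independent of the dimension. In the sup norm, the label cost jumps from constant to linear in the dimension as soon as the factor drops below 3.

## 2 Related work

The guarantees and the quality measure that we study come from [1]; see [2] for a broader framework. Evaluating a score at sampled anchor points is the idea behind Theorem 5 of [1]. Our conversion adds the observation that a valid score certifies a whole set of witness points. For a fixed partition into cells, as in Algorithm 1 of [1], a union bound costs a factor linear in $d$. We show that in the sup norm no method with factor below 3 avoids that cost.

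The closest comparison of the two guarantees that we know is by Balsubramani et al. [3]. Their nearest neighbour rule has a dimension-free guarantee at each query point, and a simultaneous guarantee when balls have finite VC dimension. These are upper bounds for one rule. Our characterization covers all scores, and shows that finite VC dimension is unnecessary.

**Confidence bands:** In fixed dimension, pointwise and uniform estimation rates classically differ by a logarithmic factor [4]; see [5] for confidence bands. The gap that we find in infinite dimension does not vanish with the sample size.

**Margins in metric spaces:** Ashlagi et al. [6] study balls with inner radius $r$ and outer radius $R$. They show that these are learnable in every metric space when $R>3r$, and give counterexamples below that threshold. We use their notion of shattering and their example, and prove that the critical ratio of a space is its price for simultaneous confidence.

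**Techniques:** Our packing lemma adapts the counting argument of Alon et al. [7]; see also [8]. The lower bound uses the description of a balanced block model on a tree as a Markov chain, as in [9]. The Ramsey step follows the standard proof of the induced bipartite Ramsey theorem [10].

## 3 Problem definition

Let $(X,\rho)$ be a separable metric space. A distribution $P$ consists of a marginal $P_X$ and a labelling rule $\ell_P:X\to[0,1]$. The true confidences are $C_P(x,1)=\ell_P(x)$ and $C_P(x,0)=1-\ell_P(x)$. Let $\mathcal P_\lambda$ be the family of all distributions whose labelling rule is $\lambda$-Lipschitz. Replacing $\rho$ by $\lambda\rho$ reduces to $\lambda=1$.

A *score* is a measurable function $C(x,y,S)\in[0,1]$ of a point, a label and an i.i.d. labelled sample of a fixed finite size. It may also use random bits and unlabelled points.

**Definition 1 (Validity).** A score is *pointwise $\delta$-valid* for a family $\mathcal P$ if
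$$\Pr_S[C(x,y,S)>C_P(x,y)]\le\delta\quad\text{for all }P\in\mathcal P,\ x,\ y.$$
It is *uniformly $\delta$-valid* if, for each $P\in\mathcal P$, on an event of probability at least $1-\delta$ we have $C(x,y,S)\le C_P(x,y)$ for all $x$ and $y$.

**Definition 2 (Doubt).** The doubt of $C$ under $P$ is
$$D_P(C)=1-\mathbb E_{x\sim P_X,\,S}\max_y C(x,y,S).$$

The non-redundancy of [1] over a family $\mathcal Q$ is $1-\sup_{P\in\mathcal Q}D_P(C)$. We compare scores at each $P$, so our upper bounds apply to every such family.

**Definition 3 (Achievable factor).** A number $K\ge1$ is *achievable* on $X$ if for all $\lambda,\epsilon>0$ there is $\delta_0>0$ with the following property. For every pointwise $\delta_0$-valid score $C$ for $\mathcal P_\lambda$ and every $\delta>0$, some uniformly $\delta$-valid score $C'$ for $\mathcal P_\lambda$ satisfies
$$D_P(C')\le K\,D_P(C)+\epsilon\quad\text{for all }P\in\mathcal P_\lambda. \tag{1}$$
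The sample size of $C'$ may be any finite number.

**Definition 4 (Shattering ratio).** Let $0<r<R$. A finite set $A\subseteq X$ is *$(r,R)$-shattered* if every $E\subseteq A$ has a *centre* $b\in X$ with $\rho(a,b)\le r$ for $a\in E$ and $\rho(a,b)\ge R$ for $a\in A\setminus E$. Let $v(r,R)$ be the supremum of the sizes of such sets, and put
$$\kappa(X)=\sup\big(\{1\}\cup\{R/r:v(r,R)=\infty\}\big).$$

Two points of a shattered set are within $2r$ of each other. Hence $v(r,R)\le1$ when $R>3r$, as noted in [6], and so $\kappa(X)\le3$.

**Example 1.** Give $[0,1]^d$ the sup norm and let $0<r\le1/3$. For nonempty $e\subseteq[d]$, let $a_e$ have coordinates $0$ on $e$ and $2r$ elsewhere. For $E\subseteq[d]$, let $b_E$ have coordinates $r$ on $E$ and $3r$ elsewhere. Then $\rho(a_e,b_E)$ equals $r$ if $e\subseteq E$ and $3r$ otherwise. Distinct $a$-points are at distance $2r$, and so are distinct $b$-points. Taking singletons $e$ shows that $v(r,3r)\ge d$.

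## 4 Confidence scores for all instances from pointwise scores

In this section $\lambda=1$, and $C$ is a pointwise $\delta_0$-valid score for $\mathcal P_1$ that uses $m$ labelled examples. Fix $K\in[1,3]$ and $\gamma\le1/2$ with $1/\gamma$ an integer. Put
$$\alpha=\gamma/m,\qquad \Gamma=\{\gamma,2\gamma,\dots,1\},\qquad V=\sum_{s\in\Gamma}v(s,Ks+\gamma).$$

The first lemma says that any confidence that $C$ reports with appreciable probability is backed by a set of mass $\alpha$.

**Lemma 1 (Witnesses).** *Let $P\in\mathcal P_1$. For every $x,y$ there is a real number $w(x,y)$ such that*
$$W(x,y)=\{z: C_P(z,y)\ge w(x,y)+\rho(x,z)\}$$
*has mass at least $\alpha$, and $\Pr_S[C(x,y,S)>\max\{w(x,y),0\}]\le\delta_0+\gamma$.*

Say that $z$ *separates* $x$ and $x'$ if, for some $s\in\Gamma$, one of $\rho(x,z),\rho(x',z)$ is at most $s$ and the other is at least $Ks+\gamma$. Call $x$ and $x'$ *distant* if the points separating them have mass greater than $\alpha/4$.

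**Lemma 2 (Packing).** *If $V<\infty$, there is an integer $J$ with*
$$\ln J=O\big((V+1)\ln^2((V+2)m/\gamma)\big)$$
*such that, under every marginal, any set of pairwise distant points has size at most $J$. Alternatively, if finitely many sets of diameter less than $\gamma$ cover $X$, we may take $J$ to be their number.*

The learner cannot identify the witnesses. It protects itself by taking an order statistic over all candidates. We assume $\delta_0+3\gamma\le1$, since otherwise the zero score satisfies Theorem 1 below.

> **Algorithm 1: Conversion of a pointwise score**
>
> **Input:** $C,\delta_0,\delta,\gamma,J$.
>
> 1. Set $\eta=\min\{\delta,\gamma\}$, $n=\lceil J/\gamma^2\rceil$, $T=\lceil \ln(8n/\eta)/(2\gamma^2)\rceil$ and $k=\lceil6\ln(8n/\eta)\rceil$.
> 2. Draw unlabelled anchors $x_1,\dots,x_n$, an unlabelled sample $Z$ of size $2k/\alpha$, and labelled samples $S_1,\dots,S_T$ of size $m$, all independently.
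> 3. Let $\theta_{j,y}$ be the $\lceil(\delta_0+2\gamma)T\rceil$-th largest of the values $C(x_j,y,S_t)$, $t\le T$.
> 4. Given $(x,y)$, form for each $j$ with $\theta_{j,y}>0$ the list of numbers
> $$\theta_{j,y}+\rho(x_j,z)-\rho(x,z),\qquad z\in Z,\quad \rho(x_j,z)\le1-\theta_{j,y}.$$
> 5. Take the $k$-th smallest entry of each list that has at least $k$ entries.
>
> **Return** as $C'(x,y)$ the maximum of these entries and $0$.

If $C$ itself uses random bits or unlabelled points, each $S_t$ comes with fresh ones, which we do not count.

**Theorem 1.** *Let $J$ be as in Lemma 2 and $\delta\in(0,1)$. The score $C'$ is uniformly $\delta$-valid for $\mathcal P_1$, and*
$$D_P(C')\le K\,D_P(C)+6\delta_0+27\gamma\quad\text{for all }P\in\mathcal P_1.$$
*It uses $O\big(m\gamma^{-2}\ln\frac J{\gamma\delta}\big)$ labelled and $O\big(J\gamma^{-2}+m\gamma^{-1}\ln\frac J{\gamma\delta}\big)$ unlabelled examples.*

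For $K=3$ we have $V\le1/\gamma$ in every metric space.

## 5 Confidence scores on shattered sets

We now abstract Example 1, keeping only the points $a_e$ with $|e|=2$.

**Definition 5.** Let $0\le\xi<\Delta\le2r$. An *$(r,\Delta,\xi)$-configuration of order $d$* consists of points $a_e$, for two-element sets $e\subseteq[d]$, and points $b_E$, for $E\subseteq[d]$, such that:

1. Any two $a$-points with different indices are at distance at least $\Delta$, and likewise for $b$-points.
2. If $e\subseteq E$ then $r\le\rho(a_e,b_E)\le r+\xi$. Otherwise $\rho(a_e,b_E)\ge r+\Delta$.

**Theorem 2.** *Let $0<\gamma\le1/4$ and $\delta_0\in(0,1)$, and let $d$ be large enough in terms of $\gamma$. Suppose that $X$ contains an $(r,\Delta,\xi)$-configuration of order $d$ with $r+\Delta\le1$. Then there is a finite family $\mathcal Q\subseteq\mathcal P_1$, with a common marginal, such that the following hold.*

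*(a) Every $P\in\mathcal Q$ has $\ell_P=1-r$ on a set of mass at least $1-2\gamma$.*

*(b) Some score $C$, pointwise $\delta_0$-valid for all of $\mathcal P_1$, uses $m_0=\lceil300\gamma^{-5}\ln\frac1{\gamma\delta_0}\rceil$ labelled examples and satisfies*
$$\mathbb E_{x,S}\,C(x,1,S)\ge1-r-\xi-10\gamma\quad\text{for all }P\in\mathcal Q.$$

*(c) If $C'$ uses fewer than $d$ labelled examples and is uniformly $\delta$-valid for $\mathcal Q$, then for some $P\in\mathcal Q$,*
$$\Pr_{x,S}\big[C'(x,1,S)>1-r-\Delta\ \text{ or }\ C'(x,0,S)>r\big]\le2\delta+7\gamma.$$
*This holds even if $C'$ knows the marginal and is only required to be valid on points of positive mass.*

The construction hides a set $H\subseteq[d]$ and lowers the labelling rule at those $b_E$ with $E\subseteq H$. Such points have exponentially small total mass, so a fixed test point is rarely affected. Yet, given a typical sample, a point drawn from the distribution of the $b_E$ can be coupled with $H$ so that it is *always* one of them.

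The next lemma finds configurations wherever balls shatter large sets.

**Lemma 3.** *Suppose $v(r_1,R)=\infty$. For every large enough integer $c$, with $\xi=r_1/c$, there is $r\le r_1-\xi$ such that $X$ contains pairwise disjoint $(r,\,R-r-3\xi,\,\xi)$-configurations of all orders.*

## 6 The optimal factor

**Theorem 3.** *On every separable metric space $X$, a factor $K\ge1$ is achievable if and only if $K\ge\kappa(X)$.*

### 6.1 Values of the shattering ratio

**Observation 1.**

*(a) If $X$ is a subset of a Hilbert space, then $v(s,s+\gamma)\le32s^2/\gamma^2+1$. Hence $\kappa(X)=1$.*

*(b) If $X$ is a subset of an $L_p$ space with $1\le p<\infty$, then $\kappa(X)=1$.*

*(c) The space $c_0$ of null sequences with the sup norm has $\kappa=3$. Every number in $[1,3]$ is the shattering ratio of a countable metric space.*

By (a), in Euclidean space Theorem 1 applies with $K=1$ and $V\le33/\gamma^3$. The conversion then uses $m\cdot\mathrm{poly}(1/\gamma,\ln m,\ln(1/\delta))$ labels, whatever the dimension.

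### 6.2 Label complexity in the sup norm

Let $X=[0,1]^d$ with the sup norm, and let $\lambda=1$. Example 1 gives an $(r,2r,0)$-configuration. With $r=1/3$, Theorem 2 is the separation between confidence $2/3$ and confidence $0$ described in the introduction.

Let $M(d)$ be the least number of labelled examples with which every pointwise $\delta_0$-valid score on $m$ examples has a uniformly $\delta$-valid counterpart satisfying (1). Unlabelled examples are free.

**Theorem 4.** *Fix $K,\epsilon,\delta,m$ and $\delta_0\le\epsilon/12$, and let $d\to\infty$.*

*(a) If $K=3$, then $M(d)=O(1)$.*

*(b) If $1\le K<3$, $\max\{\epsilon,\delta\}\le(3-K)/20$, and $m$ is large enough in terms of $K$ and $\delta_0$, then $M(d)=\Theta(d)$.*

## Appendix

### Useful lemmas

We use Hoeffding's inequality and the following Chernoff bounds for a binomial variable $Y$. If $\mathbb EY\ge u$, then $\Pr[Y\le u/2]\le e^{-u/8}$. If $\mathbb EY\le u$, then $\Pr[Y\ge2u]\le e^{-u/3}$.

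A family of partial $\{0,1\}$-valued functions *shatters* a set if it realizes every binary pattern on that set.

**Lemma 4.** *Consider $n\ge1$ partial functions on at most $t$ elements, $t\ge 1$, any two of which take opposite values somewhere. They shatter at least $n^{1/\log_2(2t)}$ sets.*

*Proof.* We use induction on $n$. A single function shatters the empty set.

Let $n\ge2$. At some element $e$, the numbers $n_0,n_1$ of functions with values $0$ and $1$ satisfy $n_0n_1\ge n(n-1)/(2t)$. Both numbers are at most $n-1$, so both are at least $n/(2t)$.

Neither of these two subfamilies shatters a set containing $e$. If both shatter a set, then the whole family also shatters its union with $\{e\}$. So the whole family shatters at least
$$2(n/2t)^{1/\log_2(2t)}=n^{1/\log_2(2t)}$$
sets. ∎

### Confidence scores for all instances from pointwise scores

*Proof of Lemma 1.* Put $g(z)=C_P(z,y)-\rho(x,z)$ and $w=\sup\{t:P_X(g\ge t)\ge\alpha\}$. Then $P_X(g\ge w)\ge\alpha$ and $P_X(g>w)\le\alpha$.

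Let $w^+=\max\{w,0\}$. Define $P'$ to have marginal $P_X$ and
$$C_{P'}(z,y)=\min\{C_P(z,y),\ w^++\rho(x,z)\}.$$
This function is 1-Lipschitz with values in $[0,1]$, so $P'\in\mathcal P_1$. Since $C_{P'}(x,y)\le w^+$, validity gives $\Pr_{P'}[C(x,y,S)>w^+]\le\delta_0$.

The two labelling rules differ only where $g>w$. Samples from $P$ and $P'$ can therefore be coupled to agree except with probability $m\alpha=\gamma$. ∎

*Proof of Lemma 2.* Take $n\ge2$ pairwise distant points. Draw $u=\lceil(8/\alpha)\ln n\rceil$ points from the marginal. A given pair is separated by none of them with probability at most $e^{-\alpha u/4}\le n^{-2}$. Hence some set $U$ of at most $u$ points separates all pairs.

Associate with each of the $n$ points $x$ a partial function on $U\times\Gamma$. Its value at $(z,s)$ is $1$ if $\rho(x,z)\le s$, and $0$ if $\rho(x,z)\ge Ks+\gamma$. Any two of these functions take opposite values somewhere. The domain has at most $t=u/\gamma\le9m\gamma^{-2}\ln n$ elements.

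A shattered set has at most $v(s,Ks+\gamma)$ elements with second coordinate $s$, hence at most $V$ elements in total. There are at most $(t+1)^V$ such sets, so Lemma 4 gives
$$\log_2n\le V\log_2^2(18m\gamma^{-2}\ln n).$$
Solving for $\ln n$ gives the first claim. For the second, the triangle inequality shows that no point separates two points at distance less than $\gamma$. ∎

*Proof of Theorem 1.* The sample sizes can be read off the algorithm. Fix $P\in\mathcal P_1$.

**Validity.** Condition on the anchors and consider two events.

- (E1) $\theta_{j,y}\le\max\{w(x_j,y),0\}$ for all $j,y$.
- (E2) At least $k$ points of $Z$ lie in $W(x_j,y)$, for all $j,y$.

By Lemma 1 and Hoeffding's inequality, (E1) fails with probability at most $2ne^{-2\gamma^2T}\le\eta/4$. Each count in (E2) has mean at least $2k$, so (E2) fails with probability at most $2ne^{-k/4}\le\eta/4$.

Suppose that both events hold and $\theta_{j,y}>0$. Every $z\in W(x_j,y)$ satisfies $C_P(z,y)\ge\theta_{j,y}+\rho(x_j,z)$. In particular $\rho(x_j,z)\le1-\theta_{j,y}$. Moreover, for *every* $x\in X$,
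$$C_P(x,y)\ge C_P(z,y)-\rho(x,z)\ge\theta_{j,y}+\rho(x_j,z)-\rho(x,z).$$
So the list of anchor $j$ has at least $k$ entries that are at most $C_P(x,y)$. Its $k$-th smallest entry is therefore at most $C_P(x,y)$. This proves uniform validity.

**Doubt.** Let $\beta=\delta_0+3\gamma$, and define
$$q(x,y)=\sup\{t\in[0,1]:\Pr_S[C(x,y,S)\ge t]\ge\beta\},\qquad q^*(x)=\max_yq(x,y).$$
Then $\Pr[C(x,y,S)\ge q(x,y)]\ge\beta$ and $\Pr[C(x,y,S)>q(x,y)]\le\beta$. The second inequality gives
$$\mathbb E_x[1-q^*(x)]\le D_P(C)+2\beta. \tag{2}$$

Draw an independent test point $x\sim P_X$ and consider three more events.

- (E3) $\theta_{j,y}\ge q(x_j,y)$ for all $j,y$.
- (E4) For every anchor $x_j$ not distant from $x$, fewer than $k$ points of $Z$ separate $x$ and $x_j$.
- (E5) Some anchor $x_j$ is not distant from $x$ and has $q^*(x_j)\ge q^*(x)-\gamma$.

By Hoeffding's inequality, (E3) fails with probability at most $\eta/4$. Each count in (E4) has mean at most $k/2$, so (E4) fails with probability at most $ne^{-k/6}\le\eta/8$.

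For (E5), sort $x,x_1,\dots,x_n$ into $1/\gamma$ classes according to the interval of length $\gamma$ that contains their $q^*$ value. Call one of these $n+1$ points *lonely* if it is distant from all the others in its class. By Lemma 2, at most $J/\gamma$ points are lonely. By exchangeability, $x$ is lonely with probability at most $J/(\gamma(n+1))\le\gamma$. If $x$ is not lonely, (E5) holds.

All five events thus hold with probability at least $1-2\gamma$. In that case, take $j$ from (E5) and a label $y$ with $\theta:=\theta_{j,y}\ge q^*(x)-\gamma$. We claim that
$$C'(x,y)\ge1-K(1-\theta)-4\gamma. \tag{3}$$

This is trivial if $\theta=0$. Otherwise the list of anchor $j$ has at least $k$ entries, as shown above. Let $z$ contribute an entry and not separate $x$ and $x_j$. Let $s$ be the least element of $\Gamma$ with $s\ge\rho(x_j,z)$. Then
$$\rho(x,z)<Ks+\gamma\le K\rho(x_j,z)+4\gamma.$$
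Since $\rho(x_j,z)\le1-\theta$, the entry of $z$ is at least $\theta-(K-1)(1-\theta)-4\gamma$, which is the right side of (3). By (E4), fewer than $k$ entries are smaller than this. So (3) holds.

It follows that $1-C'(x,y)\le K(1-q^*(x))+7\gamma$ on the five events. Taking expectations and using (2) gives
$$D_P(C')\le K\big(D_P(C)+2\beta\big)+9\gamma\le K\,D_P(C)+6\delta_0+27\gamma.\qquad∎$$

### Confidence scores on shattered sets

*Proof of Theorem 2.* The conditions $\Delta\le2r$ and $r+\Delta\le1$ imply $\Delta\le2/3$.

**The distributions.** Put $\tau=\gamma/3$. Let $\mu$ be the law of a subset of $[d]$ that contains each element independently with probability $\tau$. With probability $\gamma$, the marginal draws a uniformly random $a_e$. Otherwise it draws $b_E$ with $E\sim\mu$. Every point of the configuration has positive mass.

For $H\subseteq[d]$, write $\sigma_i=1$ if $i\in H$ and $\sigma_i=0$ otherwise. Let
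$$\phi(1,1)=\Delta,\qquad\phi(0,1)=\phi(1,0)=\gamma\Delta,\qquad\phi(0,0)=2\gamma\Delta,$$
and define
$$\ell_H(a_{\{i,j\}})=1-\phi(\sigma_i,\sigma_j),\qquad
\ell_H(b_E)=\begin{cases}1-r-\Delta&\text{if }E\subseteq H,\\1-r&\text{otherwise.}\end{cases}$$

We check that $\ell_H$ is 1-Lipschitz. Its values at two $a$-points, or at two $b$-points, differ by at most $\Delta$. For a pair $a_e,b_E$ there are three cases.

- If $E\not\subseteq H$, the difference $\ell_H(a_e)-\ell_H(b_E)$ lies in $[r-\Delta,r]\subseteq[-r,r]$, and the distance is at least $r$.
- If $e\subseteq E\subseteq H$, the difference is $r$, and the distance is at least $r$.
- If $E\subseteq H$ and $e\not\subseteq E$, the difference lies in $[r,r+\Delta]$, and the distance is at least $r+\Delta$.

Extend $\ell_H$ to $X$ by $x\mapsto\min\{1,\min_z(\ell_H(z)+\rho(x,z))\}$, where $z$ ranges over the configuration. Call the resulting distribution $P_H$.

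Call $H$ *small* if $|H|\le2\gamma d$, and let $\mathcal Q=\{P_H:H\text{ small}\}$. For small $H$ and large $d$,
$$\mu\{E:E\subseteq H\}\le e^{-\tau d/2}\le\gamma/d. \tag{4}$$
This proves (a).

**The pointwise score.** Let $A$ be the set of $a$-points. Let $n_x$ be the number of examples whose instance lies in $A$ and within $r+\xi$ of $x$. Let $\bar y_x$ be their mean label. Define $C(x,0,S)=0$ and
$$C(x,1,S)=\max\Big\{0,\ \bar y_x-r-\xi-\sqrt{\ln(1/\delta_0)/(2n_x)}\Big\},$$
with value $0$ if $n_x=0$. Under any $P\in\mathcal P_1$, conditionally on the instances, $\bar y_x$ has mean at most $\ell_P(x)+r+\xi$. By Hoeffding's inequality, $C$ is pointwise $\delta_0$-valid.

Fix a small $H$. For large $d$, with probability at least $1-\gamma$ over $E\sim\mu$,
$$|E|\ge\tau d/2+1\qquad\text{and}\qquad|E\cap H|\le3\gamma\tau d.$$
Take $x=b_E$ for such an $E$. Since $\xi<\Delta$, the points of $A$ within $r+\xi$ of $x$ are exactly the $a_e$ with $e\subseteq E$. Their mass is at least $\gamma\tau^2/4=\gamma^3/36$. At most a $6\gamma$ fraction of these pairs $e$ lie inside $H$. Given $n_x\ge1$ and its value, the expectation of $\bar y_x$ is therefore at least $1-2\gamma\Delta-6\gamma\Delta\ge1-6\gamma$.

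Also $\mathbb En_x\ge8\gamma^{-2}\ln\frac1{\gamma\delta_0}$. Except with probability $\gamma$, $n_x$ is at least half of this bound, and then the square root is at most $\gamma$.

The exceptional events are $x\in A$, an atypical $E$, and a small $n_x$. Their total probability is at most $3\gamma$. This proves (b).

**The lower bound: an idealized sample.** Let $C'$ use $M<d$ labelled examples. The marginal is fixed, so unlabelled data can be simulated by random bits. These bits are independent of everything else, and we treat them as part of the sample.

Draw $H$ by taking the $\sigma_i$ i.i.d. with law $\pi=\mathrm{Bernoulli}(\gamma)$. For large $d$, $H$ is small with probability at least $1-\gamma$. Let $S\sim P_H^M$.

Let $S^\circ$ be generated like $S$, except that every $b$-point receives a $\mathrm{Bernoulli}(1-r)$ label. By (4), for small $H$ the two samples can be coupled to agree except with probability $\gamma$. In $S^\circ$, only the labels of $a$-points carry information about $H$.

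Let $G$ be the multigraph on $[d]$ with one edge $e$ for each occurrence of $a_e$ in $S^\circ$. Count two parallel edges as a cycle of length 2. Each example produces a given edge with probability $2\gamma/(d(d-1))$. The expected number of cycles is thus at most
$$\sum_{k\ge2}\frac{d^k}{2k}\Big(\frac{2\gamma M}{d(d-1)}\Big)^k\le\frac14\sum_{k\ge2}(2\gamma)^k\le\gamma.$$
So $G$ is a forest with probability at least $1-\gamma$.

**The lower bound: the coupling.** Put $\psi_0=\phi$ and $\psi_1=1-\phi$. These are the likelihoods of the labels $0$ and $1$ on an edge. We chose $\phi$ so that
$$\nu_y:=\sum_{\sigma'}\pi(\sigma')\psi_y(\sigma,\sigma')$$
does not depend on $\sigma$. Indeed, $\nu_0=\gamma\Delta(2-\gamma)$ for both values of $\sigma$, and $\nu_1=1-\nu_0$. Hence
$$\Pi_y(\sigma,\sigma')=\pi(\sigma')\psi_y(\sigma,\sigma')/\nu_y$$
is a transition matrix. It satisfies
$$\Pi_0(\sigma,1)\ge\frac{\gamma}{2-\gamma}\ge\tau,\qquad\Pi_1(\sigma,1)\ge\gamma(1-\Delta)\ge\tau. \tag{5}$$

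Fix $S^\circ$ for which $G$ is a forest, and root each component. Write $y_{ij}$ for the label observed on the edge $\{i,j\}$. The posterior of $(\sigma_i)$ is proportional to $\prod_i\pi(\sigma_i)\prod_{\{i,j\}\in G}\psi_{y_{ij}}(\sigma_i,\sigma_j)$. It therefore equals
$$\prod_{i\text{ a root}}\pi(\sigma_i)\prod_{j\text{ a child of }i}\Pi_{y_{ij}}(\sigma_i,\sigma_j).$$

Generate this posterior from the roots downwards, using independent uniform variables $U_j\in[0,1]$. Set $\sigma_j=1$ exactly when $U_j$ is at most the conditional probability of that value. By (5) and $\gamma\ge\tau$, the set $E=\{j:U_j\le\tau\}$ is always contained in $H$. Its law given $S^\circ$ is exactly $\mu$.

**The lower bound: conclusion.** Define
$$t(S)=\mu\{E:C'(b_E,1,S)>1-r-\Delta\}.$$
Let $F(H,S)$ be the event that $C'(b_E,1,S)>1-r-\Delta$ for some $E\subseteq H$. The coupling shows that
$$\Pr[F(H,S^\circ)\mid S^\circ]\ge t(S^\circ)\quad\text{whenever }G\text{ is a forest.}$$

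For small $H$, the event $F(H,S)$ is a failure of uniform validity, so it has probability at most $\delta$. Therefore $\Pr[F(H,S^\circ)]\le\delta+2\gamma$. It follows that $\mathbb E\,t(S^\circ)\le\delta+3\gamma$, and hence
$$\mathbb E\big[t(S)\,\mathbf 1\{H\text{ small}\}\big]\le\delta+4\gamma.$$

For small $H$ and $E\not\subseteq H$, validity also gives $\Pr_S[C'(b_E,0,S)>r]\le\delta$. The test point lies in $A$, or equals some $b_E$ with $E\subseteq H$, with probability at most $2\gamma$.

Thus the probability that $H$ is small and the event in (c) occurs is at most $2\delta+6\gamma$. Conditioning on $H$ being small adds at most $\gamma$. Some small $H$ therefore satisfies (c). ∎

*Proof of Lemma 3.* Divide $[0,r_1]$ into $c$ intervals of length $\xi$. We first show that, for every $n$, some $n$-point set is $(r_1,R)$-shattered with all its near distances in a single one of these intervals.

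Put $h=cn$, and linearly order a very large shattered set. For each $h$-element subset $U$, choose a centre $b_U$. Colour $U$ by the sequence of intervals that contain the distances $\rho(b_U,u)$, for $u\in U$ in increasing order. By Ramsey's theorem there is a subset $Y$ of size $(n+1)(h+1)$ whose $h$-element subsets all have the same colour. Some interval $I$ occurs in this colour at $n$ positions $p_1<\dots<p_n$.

Let $u_i$ be the $i(h+1)$-th element of $Y$, for $i\le n$. At least $h$ elements of $Y$ lie before $u_1$, between consecutive $u_i$, and after $u_n$. For any $E\subseteq[n]$ we can therefore choose $U\subseteq Y$ that has $u_i$ in position $p_i$ for $i\in E$ and contains no other $u_i$. Then $\rho(b_U,u_i)\in I$ for $i\in E$, and $\rho(b_U,u_i)\ge R$ for $i\notin E$. This proves the claim.

One interval $[r,r+\xi]$ works for infinitely many $n$, hence for all $n$. The points and their centres can also be chosen to avoid any finite set $F$. To see this, start from a larger set, take the $n$ points outside $F$, and keep $|F|$ spare points. Each pattern on the $n$ points then has at least $2^{|F|}>|F|$ different centres.

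Put $\Delta=R-r-3\xi$. Shattering two points forces $R\le3(r+\xi)$, so $\Delta\le2r$. For large $c$ we also have $\Delta>\xi$.

Given $d$, index a set of the above kind by the subsets of $[d]$ of size one or two. Let $b_E$ be a centre that is near exactly the points indexed by subsets of $E$. Different sets $E$ give different patterns. By the triangle inequality, two indexed points, or two centres with different patterns, are at distance at least $R-r-\xi\ge\Delta$. Discarding the points indexed by singletons leaves a configuration of order $d$. Construct these configurations one at a time, each avoiding the earlier ones. ∎

### The optimal factor

*Proof of Theorem 3.* The ratio $\kappa(X)$ does not change when the metric is rescaled. For $K=\kappa(X)$, every term of $V$ is finite, because $(Ks+\gamma)/s>\kappa(X)$. Theorem 1, with $\gamma$ and $\delta_0$ small, shows that $\kappa(X)$ is achievable. So is every larger factor.

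Now let $1\le K<\kappa(X)$. Choose $r_1,R$ with $v(r_1,R)=\infty$ and $R>Kr_1$. By the choice of $\lambda$ we may rescale so that $R=1/2$. Choose $\xi=r_1/c$ and $\gamma,\delta,\epsilon>0$ so small that Lemma 3 applies and
$$(1-2\delta-7\gamma)(R-3\xi)>K(r_1+10\gamma)+\epsilon. \tag{6}$$

Take the disjoint configurations of Lemma 3, and let $\delta_0$ be arbitrary. Define $C$ as in the proof of Theorem 2, with $A$ the union of the $a$-points of all the configurations. This one score is pointwise $\delta_0$-valid for $\mathcal P_1$. By disjointness, on samples from any one configuration it agrees with the score for that configuration. So $D_P(C)\le r_1+10\gamma$ on the families of Theorem 2 of all large orders.

Let $C'$ be any uniformly $\delta$-valid score, and take a large order $d$ that exceeds its sample size. Since $r+\Delta=R-3\xi\le1/2$, we have $r\le1-r-\Delta$. Theorem 2(c) then gives a distribution $P$ in the family of order $d$ with
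$$D_P(C')\ge(1-2\delta-7\gamma)(R-3\xi).$$
By (6), inequality (1) fails for $P$. ∎

*Proof of Observation 1.* (a) Take $2u\ge2$ points that are $(s,s+\gamma)$-shattered, and group them into pairs $(a_i,a_i')$. Place the origin at a centre of the whole set, so that all these points have norm at most $s$.

For $\sigma\in\{\pm1\}^u$, choose a centre $b_\sigma$ that is near $a_i$ and far from $a_i'$ when $\sigma_i=1$, and the reverse when $\sigma_i=-1$. Then $\|b_\sigma\|\le2s$ and
$$\sigma_i\big(\|b_\sigma-a_i'\|^2-\|b_\sigma-a_i\|^2\big)\ge2s\gamma.$$
Sum over $i$ and average over uniformly random signs. The terms $\sigma_i(\|a_i'\|^2-\|a_i\|^2)$ have mean zero, so
$$2s\gamma u\le2\,\mathbb E\Big\langle b_\sigma,\sum_i\sigma_i(a_i-a_i')\Big\rangle\le8s^2\sqrt u.$$
Thus $u\le16s^2/\gamma^2$, which gives the bound.

(b) We use two published facts, valid for $1\le p<\infty$. An ultrapower of an $L_p$ space is an $L_p$ space [12]. Every $L_p$ space is *stable* [11]: for bounded sequences $(a_i)$ and $(b_j)$, the two iterated limits of $\|a_i-b_j\|$ along free ultrafilters agree.

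Suppose $v(r,R)=\infty$ with $r<R$. For each $n$, shattering gives points $a_i,b_j$, for $i,j\le n$, at distance at most $r$ when $i\le j$ and at least $R$ when $i>j$. After a translation, all of them have norm at most $2r$. In an ultrapower these points yield bounded infinite sequences with the same property. One iterated limit is then at most $r$ and the other is at least $R$, contradicting stability.

(c) The space $c_0$ contains the cubes of Example 1 for all $d$, so $\kappa(c_0)=3$.

For $K\in(1,3]$, use the space of [6]. Its points are the natural numbers and the finite sets of natural numbers. A number and a set are at distance $1$ if the number belongs to the set, and at distance $K$ otherwise. Two distinct points of the same kind are at distance $(1+K)/2$. This is a metric because $K\le3$, and $v(1,K)=\infty$. All nonzero distances lie in $[1,K]$, so $v(r,R)\ge2$ forces $R/r\le K$. Hence $\kappa=K$. A one-point space has $\kappa=1$. ∎

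*Proof of Theorem 4.* For the upper bounds, apply Theorem 1 with a fixed $\gamma\le\epsilon/54$. If $K=3$, then $V\le1/\gamma$, so $J$ does not depend on $d$. For any $K$, the cube is covered by $(2/\gamma)^d$ sets of diameter less than $\gamma$. Hence we may take $\ln J=O(d)$, and $M(d)=O(d)$.

For the lower bound in (b), apply Theorem 2 to Example 1 with $r=1/4$, $\Delta=1/2$, $\xi=0$ and $\gamma=(3-K)/300$. For $m\ge m_0$, the pointwise score has $D_P(C)\le1/4+10\gamma$ on all of $\mathcal Q$. Any uniformly $\delta$-valid score with fewer than $d$ labelled examples has, for some $P\in\mathcal Q$,
$$D_P(C')\ge\tfrac34(1-2\delta-7\gamma)>K\big(\tfrac14+10\gamma\big)+\epsilon.$$
The last inequality holds because $\frac32\delta+\epsilon+36\gamma<(3-K)/4$. Thus $M(d)\ge d$ for all large $d$. ∎
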